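\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{A Kraft Inequality for Improving Bandits:\\ Scale and Curvature Are Not Free Once the Arms Are Ranked}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An improving bandit has $k$ arms, and the reward of an arm is a nondecreasing concave function of the number of times it has been pulled. Li (2026) proved that, without noise, the optimal long-horizon competitive ratio $\Theta(k^{\beta/(1+\beta)})$ can be attained with no knowledge of the scale $m$ or the envelope exponent $\beta$ of the optimal arm. We show that this depends on treating all arms alike. Let $r$ be the rank of the optimal arm when the arms are sorted by their first rewards. Given $m$ and $\beta$, the ratio $O(r^{\beta/(1+\beta)})$ is attainable without knowing $r$. \emph{Even without noise}, an unknown $m$ multiplies this ratio by $\Theta(\sqrt{\log k})$, and an unknown $\beta$ multiplies it by $\Theta(\sqrt{\log k/\log\log k})$. Under fixed multiplicative noise the two together cost $\Theta(\log k/\sqrt{\log\log k})$. These bounds follow from a characterization, up to constant factors and at every horizon, of all achievable guarantees that depend on the identity and on a lower envelope of the optimal arm. Each such guarantee has a cost matrix, and three mixed norms of that matrix govern the cases of known scale, unknown scale, and unknown scale with noise. No guarantee of this kind loses more than $O(\sqrt{\log k})$ to an unknown scale. Finally, matching the known-scale round robin of Blum and Ravichandran \emph{on every instance} costs $\Theta(\log k)$, so in that sense their logarithm is necessary.
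\end{abstract}

\section{Introduction}

In the \emph{improving multi-armed bandits} problem~\cite{HKR16,Pat23}, a player divides $T$ pulls among $k$ arms. The $t$-th pull of arm $i$ pays $f_i(t)$, where $f_i$ is unknown, nondecreasing and concave. Performance is measured by the \emph{competitive ratio}: the total reward of the best arm divided by the player's expected reward.

Blum and Ravichandran~\cite{BR25} showed that the optimal ratio on long horizons is $\Theta(\sqrt k)$ when the \emph{scale} $m=f_\ast(T)$ of the optimal arm is known, and they lost a factor $O(\log k)$ when it is not. Blum, Garicano, Ravichandran and Sharma~\cite{BGRS26} obtained $\Theta(k^\gamma)$, where $\gamma=\beta/(1+\beta)$, for curves lying above a power envelope of exponent $\beta$. Li~\cite{Li26} then removed the logarithm and showed that without noise one algorithm attains $O(k^\gamma)$ while reading neither $m$ nor $\beta$. Under multiplicative noise, Li found that either parameter alone can still be dropped at constant cost, while dropping both costs $\Theta(\sqrt{\log k/\log\log k})$.

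We ask how far this freedom extends. The bound $k^\gamma$ charges for every arm, although the arms are rarely equally plausible. If the optimal arm were known to be among the $r$ best starters, or among the first $r$ entries of a predicted ranking, we could discard the rest and obtain $O(r^\gamma)$. So the number of arms worth considering is one more prior. Can the results of~\cite{Li26} be improved from $k^\gamma$ to $r^\gamma$, where $r$ is the unknown rank of the optimal arm? They cannot, and we determine the exact order of the loss in every case.

\paragraph{Our results.}
\begin{enumerate}[leftmargin=*]
\item \textbf{All achievable arm-dependent guarantees (Section~\ref{sec:kraft}).} Consider any collection of promises of the form ``if arm $i$ lies above the envelope $g$, earn a fraction $w$ of its reward''. We attach to it an explicit matrix $M_i(x)$, with a row for each arm and a column for each dyadic level $x$. Apart from a condition on first pulls, which is automatic for $T\ge k$, the promises can be kept up to constants if and only if the appropriate one of
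\begin{equation}\label{eq:three}
\underbrace{\max_x\sum_iM_i(x)}_{\text{known scale}}\quad\le\quad
\underbrace{\sum_i\max_xM_i(x)}_{\text{unknown scale, no noise}}\quad\le\quad
\underbrace{\sum_i\sum_xM_i(x)}_{\text{unknown scale, noise}}
\end{equation}
is bounded (Theorems~\ref{thm:nec} and~\ref{thm:suf}).

\item \textbf{Unknown scale costs $\sqrt{\log k}$ (Section~\ref{sec:scale}).} Let $T\ge k$. Up to constants, ratios $\rho_1\le\dots\le\rho_k$ against the individual arms are achievable with known scale exactly when $\rho_i\ge\sqrt i$. With unknown scale they are achievable exactly when they satisfy the Kraft-type inequality $\sum_i\rho_i^{-2}\le1$ (Corollary~\ref{cor:lp}). If the scale is known within a factor $\Lambda$, the largest loss over all collections of promises is $\Theta(\sqrt{1+\log\min\{\Lambda,k\}})$ (Theorem~\ref{thm:scale}).

\item \textbf{With an unknown rank, neither prior is free (Section~\ref{sec:rank}).} We prove matching upper and lower bounds for the eight entries in the right half of Table~\ref{tab:price}, at every horizon $T\ge2k$ (Theorem~\ref{thm:rank}).

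\item \textbf{Instance by instance, the logarithm is necessary (Section~\ref{sec:inst}).} Every algorithm that does not read the scale earns, on some noiseless instance, only an $O(1/\log k)$ fraction of what the known-scale algorithm of~\cite{BR25} earns on that instance. This is tight (Theorems~\ref{thm:instL} and~\ref{thm:instU}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{loss relative to $k^\gamma$ \cite{Li26}}&\multicolumn{2}{c}{loss relative to $r^\gamma$ (Theorem~\ref{thm:rank})}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Unknown among $m,\beta$ & noiseless & noisy & noiseless & noisy\\
\midrule
neither & $1$ & $1$ & $1$ & $1$\\
only $m$ & $1$ & $1$ & $\sqrt L$ & $\sqrt L$\\
only $\beta$ & $1$ & $1$ & $\sqrt{L/\ln L}$ & $\sqrt{L/\ln L}$\\
both & $1$ & $\sqrt{L/\ln L}$ & $\sqrt L$ & $L/\sqrt{\ln L}$\\
\bottomrule
\end{tabular}
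\caption{Exact orders of the price of adaptation, with $L=\ln k$. In the noisy columns $\varepsilon\in(0,\frac12]$ is fixed and the constants of the lower bounds depend on it. The left half is a worst case over $T\ge16k$.}
\label{tab:price}
\end{table}

\paragraph{Why does the scale matter again?}
Suppose that all rewards seen so far are at most $1$, and that we owe arm $i$ a fraction $i^{-1/2}$ of its reward. If the scale is known to be $m$, only the arms $i\lesssim m^2$ are a concern. Each must be probed with probability about $i^{-1/2}$ to depth about $T/m$, which costs $O(T)$ pulls in total. If the scale is unknown, each arm can imitate a linear curve of \emph{its own} critical scale $m_i\approx\sqrt i$. Arm $i$ then costs about $T/i$ pulls, and the total is $T\log k$. When every arm is owed the same fraction, the critical scales coincide and the effect disappears. In terms of~\eqref{eq:three}, the first two norms agree on matrices with equal rows.

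\paragraph{Organization.} Definitions are in Section~\ref{sec:model}. The characterization is proved in Section~\ref{sec:kraft} and applied in Sections~\ref{sec:scale} and~\ref{sec:rank}. Section~\ref{sec:inst} contains the instance-wise bounds, and Section~\ref{sec:disc} discusses related work and remaining questions.

\section{Model and conventions}\label{sec:model}

A \emph{curve} is a nondecreasing function $f:\{0,\dots,T\}\to\mathbb R_{\ge0}$ with $f(0)=0$ and nonincreasing increments. The \emph{constant curve} $c$ has $f(t)=c$ for $t\ge1$. Nonnegative combinations of curves and truncations $f(\min\{t,d\})$ are curves. So are shifts $f(n+t)$, on a shorter horizon, once the value at $t=0$ is reset to $0$.

We use the multiplicative noise model of~\cite{BR25,Li26}, with $\varepsilon\in[0,\frac12]$. A table $\hat f(1),\dots,\hat f(T)$ is \emph{admissible} for $f$ if $(1-\varepsilon)f\le\hat f\le(1+\varepsilon)f$. An \emph{instance} consists of $k$ curves $f_i$ with admissible tables $\hat f_i$, all fixed before the run. The $t$-th pull of arm $i$ reveals and pays $\hat f_i(t)$, and $\ALG$ is the sum of the $T$ payments. When we specify only a curve, its table is the curve itself. An arm is \emph{optimal} if it maximizes $\sum_{t\le T}f_i(t)$. Algorithms are randomized, are defined on all histories, and may read $k$, $T$ and $\varepsilon$. We write $H_n=\sum_{i\le n}1/i$.

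\begin{lemma}[elementary facts]\label{lem:facts}
For a curve $f$ with admissible table $\hat f$:
\emph{(1)} $f(t)/t$ is nonincreasing;
\emph{(2)} $Tf(T)/2\le\sum_{t\le T}f(t)\le Tf(T)$;
\emph{(3)} $\hat f(t')\ge\hat f(t)/3$ whenever $t'\ge t$.
\end{lemma}
\begin{proof}
The quotient $f(t)/t$ is a running average of nonincreasing increments, which gives (1). Summing $f(T)t/T\le f(t)\le f(T)$ gives (2). Part (3) follows from monotonicity and $\frac{1-\varepsilon}{1+\varepsilon}\ge\frac13$.
\end{proof}

\paragraph{Envelopes.} An \emph{envelope} is a curve $g$ with $g(T)=1$. For $x\in(0,1]$ its hitting time is $\tau_g(x)=\min\{t:g(t)\ge x\}$, so that $1\le\tau_g(x)\le\lceil xT\rceil$. For $\beta\in(0,1]$ put $g_\beta(t)=(t/T)^\beta$ and $\gamma=\beta/(1+\beta)$. The condition $\LE(\beta)$ of~\cite{BGRS26} says that $f\ge f(T)g_\beta$. Every curve satisfies $\LE(1)$. Since $\tau_{g_\beta}(x)=\lceil Tx^{1/\beta}\rceil$,
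\begin{equation}\label{eq:power}
x^{1/\gamma}\ \le\ x\,\tau_{g_\beta}(x)/T\ \le\ x^{1/\gamma}+x/T .
\end{equation}

\paragraph{Knowledge of the scale.} For an integer $h\ge0$ let $S_h=[1,2^h]$, and let $S_\infty=(0,\infty)$. In \emph{model $(\varepsilon,h)$} the noise level is $\varepsilon$ and the scale is known to lie in $S_h$. After a change of units, $h=0$ is the case of known scale. The case $h=\infty$ is that of \emph{scale-oblivious} algorithms.

\paragraph{Promises.} A \emph{promise} is a triple $(i,g,w)$ consisting of an arm, an envelope and a weight $w\in(0,1]$. A \emph{profile} $\cP$ is any set of promises. An algorithm, which may depend on $\cP$ and on the model, \emph{keeps $\cP$ with factor $\lambda>0$} if
\[
\E[\ALG]\ \ge\ \lambda\,w\,mT
\]
for every $(i,g,w)\in\cP$ and every instance with $m:=f_i(T)\in S_h$ and $f_i\ge mg$. Here $mT$ is within a constant factor of the total reward of arm $i$, by Lemma~\ref{lem:facts}(2).

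The algorithm \emph{weakly keeps} $\cP$ if this is required only when, in addition, $i$ is the unique optimal arm and $\hat f_i(1)>\hat f_j(1)$ for all $j>i$. Our lower bounds apply to the weak notion. Giving arm $i$ the constant curve $1$ and the other arms the zero curve shows that, under either notion,
\begin{equation}\label{eq:triv}
\lambda w\le1\qquad\text{for all }(i,g,w)\in\cP .
\end{equation}

\paragraph{Prior results used.} The proofs below are self-contained, but they adapt four earlier ideas. Lemma~\ref{lem:reveal} is the comparison with an all-decoy run from~\cite{BR25}. The noisy case of Theorem~\ref{thm:nec} hides early growth in the noise band, as in~\cite[Thm.~5.6]{Li26}. The last step of Lemma~\ref{lem:load} is the telescoping bound of~\cite[Lemma~4.2]{Li26}. The split into two events in Theorem~\ref{thm:suf} follows the proof of~\cite[Thm.~5.7]{Li26}.

\section{One matrix decides what is achievable}\label{sec:kraft}

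\subsection{The cost matrix}

A \emph{level} is a number in $\{1,\frac12,\frac14,\dots\}$. From now on $x$ denotes a level. Given a profile $\cP$, define the \emph{depth} and the \emph{cost} of arm $i$ at level $x$ by
\[
D_i(x)=\max\{\tau_g(x):(i,g,w)\in\cP,\ w\ge x\},\qquad M_i(x)=\frac{x\,D_i(x)}T,
\]
with $\max\emptyset=0$. Thus $M_i(x)$ is the share of the horizon spent if arm $i$ is probed to depth $D_i(x)$ with probability $x$. Let $\bar x_i=\max\{x:D_i(x)\ge1\}$. The \emph{width} of $\cP$ is
\[
W=\frac1T\sum_i\bar x_i\ \le\ \frac kT .
\]
For a level $x_0$, the \emph{window} with top $x_0$ is the set of levels in $[2^{-h}x_0,x_0]$, where $2^{-\infty}=0$. The \emph{Kraft sum} of $\cP$ in model $(\varepsilon,h)$ is
\[
K=\sup_J\sum_i\max_{x\in J}M_i(x)\quad\text{if }\varepsilon=0,\qquad\qquad
K=\sup_J\sum_i\sum_{x\in J}M_i(x)\quad\text{if }\varepsilon>0,
\]
where $J$ ranges over windows. The maxima exist and the sums converge because $M_i(x)\le x$. For $h\in\{0,\infty\}$ these are the quantities in~\eqref{eq:three}. In every model, each column sum $\sum_iM_i(x)$ is at most $K$.

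\subsection{The lower bound}

\begin{lemma}[decoy run]\label{lem:reveal}
Let $Z$ be an instance whose table entries are all at most $v$, and let $N_i$ be the number of times a given algorithm pulls arm $i$ on $Z$. Replace arm $i$ by an arm whose table is bounded by $m$ and has the same first $d-1$ entries. On the new instance,
\[
\E[\ALG]\ \le\ vT+\Pr(N_i\ge d)\,mT .
\]
\end{lemma}
\begin{proof}
Use the same random seed on both instances. If $N_i<d$, the two runs are identical and every pull pays at most $v$. In any case no pull pays more than $v+m$.
\end{proof}

Put $C_0=8$, and $C_\varepsilon=8/\varepsilon$ for $\varepsilon>0$.

\begin{theorem}[Kraft inequality]\label{thm:nec}
Let $k,T\ge1$. If some algorithm weakly keeps $\cP$ with factor $C_\varepsilon$ in model $(\varepsilon,h)$, then $W\le1$ and $K\le1$.
\end{theorem}
\begin{proof}
By~\eqref{eq:triv}, $D_i(x)\ge1$ implies $x\le1/C_\varepsilon$. Fix numbers $2\ge\theta_1>\dots>\theta_k\ge1$. In each part below we build a single instance $Z$, bound every $\E N_i$ from below, and use $\sum_i\E N_i=T$. The first rewards of $Z$ will be proportional to the $\theta_i$, and replacing an arm will never lower its first reward. So the replaced arm $i$ always satisfies $\hat f_i(1)>\hat f_j(1)$ for $j>i$.

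\emph{Width.} Let $\eta>0$ be at most every nonzero $\bar x_i$, and let arm $i$ of $Z$ be the constant curve $\theta_i\eta$. If $\bar x_i>0$, replace arm $i$ by the constant curve $1$. It lies above every envelope and is uniquely optimal. Lemma~\ref{lem:reveal} with $d=1$ gives $C_\varepsilon\bar x_i\le2\eta+\Pr(N_i\ge1)$, so $\E N_i\ge\bar x_i$. Hence $W\le1$.

\emph{Kraft sum, $\varepsilon=0$.} Fix a window $J$ with top $x_0$. We construct arm $i$ of $Z$ separately for each $i$. Choose $x\in J$ maximizing $M_i(x)$, and put $d=D_i(x)$ and $m=x_0/x\in S_h$. If $d\ge1$, choose $(i,g,w)\in\cP$ with $w\ge x$ and $\tau_g(x)=d$, and note that $m\ge8x_0$.

If $d\le1$, let arm $i$ of $Z$ be the constant curve $\theta_ix_0$; for $d=1$ let $f$ be the constant curve $m$. If $d\ge2$, then $mg(1)<mx=x_0$, so there is $c\in[0,\theta_ix_0]$ with $c+(m-c)g(1)=\theta_ix_0$. Define the curve
\[
f(t)=c+(m-c)g(t)\qquad(t\ge1),
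\]
and let arm $i$ of $Z$ be $f(\min\{t,d-1\})$. For $t<d$ we have $f(t)\le c+mx\le3x_0$.

All entries of $Z$ are now at most $3x_0$. For an arm with $d\ge1$, the curve $f$ has $f(T)=m$ and $f\ge mg$, and it agrees with arm $i$ of $Z$ for $t<d$. Substituting it for arm $i$ makes that arm uniquely optimal, because its total is at least $mT/2\ge4x_0T$. The promise and Lemma~\ref{lem:reveal} give
\[
8xmT\ \le\ 3x_0T+\Pr(N_i\ge d)\,mT .
\]
Since $x_0=xm$, we get $\Pr(N_i\ge d)\ge x$. Therefore $\E N_i\ge xd=T\max_{x'\in J}M_i(x')$, which also holds when $d=0$. Sum over $i$.

\emph{Kraft sum, $\varepsilon>0$.} Fix a window $J$ with top $x_0$, and let arm $i$ of $Z$ be the constant curve $u_i=\theta_ix_0/\varepsilon\le2x_0/\varepsilon$. This one decoy serves all levels. Take any $x\in J$ with $d=D_i(x)\ge1$, and a promise $(i,g,w)$ with $w\ge x$ and $\tau_g(x)=d$. Put $m=x_0/x\ge8x_0/\varepsilon$ and, for $t\ge1$,
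\[
f(t)=u_i+(m-u_i)g(t),\qquad
\hat f(t)=\begin{cases}u_i,&t<d,\\ f(t),&t\ge d.\end{cases}
\]
For $1\le t<d$ we have $u_i\le f(t)\le u_i+x_0\le(1+\varepsilon)u_i$, so $\hat f$ is admissible. Also $f(T)=m\in S_h$ and $f\ge mg$, and the substituted arm is uniquely optimal because $m/2\ge4x_0/\varepsilon$. The promise and Lemma~\ref{lem:reveal} give $8x/\varepsilon\le2x/\varepsilon+\Pr(N_i\ge d)$, so $\Pr(N_i\ge d)\ge2x$. Consequently, for every $t\ge1$,
\[
\Pr(N_i\ge t)\ \ge\ 2\max\{x\in J:D_i(x)\ge t\}\ \ge\sum_{x\in J:\,D_i(x)\ge t}x .
\]
Summing over $t$ gives $\E N_i\ge T\sum_{x\in J}M_i(x)$. Sum over $i$.
\end{proof}

\subsection{Randomized optimism}

A \emph{scenario} for arm $i$ is a triple $(x,\mu,y)$, where $x$ is a level, $\mu\in S_h$, and $y$ is a table admissible for some curve $f\ge\mu g$, for some promise $(i,g,w)\in\cP$ with $w\ge x$. Its \emph{value} is $x\mu$, the reward per step that we would owe if it came true. The algorithm activates each scenario with probability proportional to $x$ and tests the most valuable active scenario that has not been refuted.

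\begin{algorithm}[h]
\caption{$\RO(\cP)$ (randomized optimism) in model $(\varepsilon,h)$, with $A=\max\{1,W,\sqrt K\}$.}
\begin{algorithmic}[1]
\State Draw independent $U_1,\dots,U_k$ uniformly from $(0,1)$. A scenario $(x,\mu,y)$ for arm $i$ is \emph{active} if $U_i\le x/(24A)$.
\State The \emph{key} of an arm is the supremum in $[0,\infty]$ of the values of its active scenarios whose tables agree with everything observed on that arm so far.
\State \textbf{Probe:} for $\lceil T/2\rceil$ steps, pull an arm of largest key.
\State \textbf{Commit:} give the remaining pulls to an arm that produced the largest observation.
\end{algorithmic}
\end{algorithm}

Fix an instance and a threshold $\nu>0$, and put $v=\nu/(4A)$. Let $p_i(t)$ be the largest $x$ among the scenarios $(x,\mu,y)$ for arm $i$ that have $x\mu>\nu$ and agree with the first $t-1$ entries of $\hat f_i$, or $0$ if there are none. Then $p_i(t)$ is deterministic and nonincreasing in $t$, and
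\begin{equation}\label{eq:key}
\text{the key of arm $i$ after $t-1$ pulls exceeds $\nu$}\iff U_i\le p_i(t)/(24A).
\end{equation}
Let $\ell_i$ be the first $t$ with $\hat f_i(t)>v$, or $T$ if there is none.

\begin{lemma}[work below a threshold]\label{lem:load}
$\sum_i\sum_{t\le\ell_i}p_i(t)\le3AT$.
\end{lemma}
\begin{proof}
The terms with $t=1$ total at most $\sum_i\bar x_i=WT$.

Let $2\le t\le\ell_i$ and $p_i(t)=x>0$. Take a scenario $(x,\mu,y)$ attaining $p_i(t)$, with underlying curve $f$, and put $d=D_i(x)$. Then
\begin{equation}\label{eq:gap}
f(d)\ge x\mu>\nu=4Av,\qquad f(t-1)\le2y(t-1)=2\hat f_i(t-1)\le2v .
\end{equation}
So $t-1<d$, and Lemma~\ref{lem:facts}(1) gives
\begin{equation}\label{eq:count}
t-1\ \le\ d\,\frac{f(t-1)}{f(d)}\ \le\ \frac{D_i(x)}{2A}\cdot\frac{\nu}{x\mu}.
\end{equation}
If $h=\infty$, let $J$ be the set of all levels. Otherwise let $J$ be the set of levels in $(2^{-h}\nu,\nu]$. In both cases $J$ is contained in a window. We split the terms according to $x=p_i(t)$.

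\emph{Levels outside $J$.} Here $h<\infty$, and $x\mu>\nu$ with $\mu\le2^h$ forces $x>\nu$. Since $\mu\ge1$, \eqref{eq:count} shows that at most $D_i(x)\nu/(2Ax)$ of the indices $t\in[2,\ell_i]$ have $p_i(t)=x$. These terms total at most
\[
\sum_{x>\nu}\frac{\nu}{2Ax}\sum_ixD_i(x)\ \le\ \frac{KT}{2A}\sum_{x>\nu}\frac\nu x\ \le\ \frac{KT}A .
\]

\emph{Levels in $J$, $\varepsilon>0$.} By~\eqref{eq:count} and $x\mu>\nu$, at most $D_i(x)/(2A)$ of the indices have $p_i(t)=x$. These terms total at most $\sum_i\sum_{x\in J}xD_i(x)/(2A)\le KT/(2A)$.

\emph{Levels in $J$, $\varepsilon=0$.} Now $f$ and $f_i$ agree up to $t-1$. Put $\delta_t=f_i(t-1)-f_i(t-2)$. Concavity of $f$ and~\eqref{eq:gap} give $d\,\delta_t\ge f(d)-f(t-1)\ge2Av$. Hence
\[
p_i(t)=x\ \le\ \frac{xd\,\delta_t}{2Av}\ \le\ \frac{T\delta_t}{2Av}\max_{x'\in J}M_i(x').
\]
The $\delta_t$ are nonnegative and $\sum_{t=2}^{\ell_i}\delta_t=f_i(\ell_i-1)\le v$. So these terms again total at most $KT/(2A)$.

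Altogether the sum is at most $WT+\frac32KT/A\le3AT$.
\end{proof}

\begin{theorem}[converse]\label{thm:suf}
Let $k,T\ge1$ and $A=\max\{1,W,\sqrt K\}$. For every $(i,g,w)\in\cP$, every $\mu\in S_h$ and every instance with $f_i\ge\mu g$, the algorithm $\RO(\cP)$ satisfies
\[
\E[\ALG]\ \ge\ 2^{-13}\,w\mu T/A .
\]
In particular it keeps $\cP$ with factor $2^{-13}/A$.
\end{theorem}
\begin{proof}
Write $\ast$ for the arm of the promise. Let $x$ be the level in $(w/2,w]$ and take $\nu=x\mu/2$, so that $v=x\mu/(8A)$. Put $X_j=\#\{1\le t\le\ell_j:U_j\le p_j(t)/(24A)\}$ and define
\[
E_1=\Big\{\sum_{j\ne\ast}X_j\le\frac T4\Big\},\qquad
E_2=\{\exists j\ne\ast:\ X_j=\ell_j,\ \hat f_j(\ell_j)>v\},\qquad
E_3=\Big\{U_\ast\le\frac x{24A}\Big\}.
\]
By Lemma~\ref{lem:load}, $\E\sum_jX_j\le T/8$, so $\Pr(E_1)\ge\frac12$. The events $E_1,E_2$ do not involve $U_\ast$, so $E_3$ is independent of the pair. Call a probe \emph{urgent} if the arm pulled has key greater than $\nu$ when it is chosen. By~\eqref{eq:key} and the monotonicity of $p_j$, for $t\le\ell_j$ the $t$-th probe of arm $j$ is urgent exactly when $t\le X_j$.

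We use two bounds on the reward. If $\ast$ receives $n\ge T/4$ probes, they pay at least $\frac12\sum_{t\le n}\mu t/T\ge\mu T/64$. If some probe pays more than $v$, then by Lemma~\ref{lem:facts}(3) that probe and the $\lfloor T/2\rfloor$ committed pulls together pay at least $vT/6=x\mu T/(48A)$.

\emph{On $E_1\cap E_2$.} Suppose that no probe pays more than $v$. An arm $j$ witnessing $E_2$ then has fewer than $\ell_j$ pulls throughout the probe phase. Its key stays above $\nu$, so every probe is urgent. Each arm $j'\ne\ast$ gets at most $\ell_{j'}$ probes, all urgent, and hence at most $X_{j'}$. This leaves at least $T/4$ probes for $\ast$. So one of the two bounds applies, and $\ALG\ge x\mu T/(64A)$.

\emph{On $E_1\cap\neg E_2\cap E_3$.} The scenario $(x,\mu,\hat f_\ast)$ is active and is never refuted, so every probe is urgent. Let $j\ne\ast$. If $X_j<\ell_j$, a probe number $X_j+1$ of arm $j$ would not be urgent. If $X_j=\ell_j$, then $\ell_j=T$ because $E_2$ fails. Either way arm $j$ gets at most $X_j$ probes. Hence $\ast$ gets at least $T/4$, and $\ALG\ge\mu T/64$.

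Combining the two cases,
\[
\E[\ALG]\ \ge\ \Pr(E_1\cap E_2)\frac{x\mu T}{64A}+\Pr(E_1\cap\neg E_2)\frac{x}{24A}\cdot\frac{\mu T}{64}
\ \ge\ \Pr(E_1)\frac{x\mu T}{1536A}\ \ge\ \frac{w\mu T}{6144A}.\qedhere
\]
\end{proof}

\begin{remark}[every scale-oblivious algorithm has a prior]
In model $(0,\infty)$, the condition $K\le1$ says that there is a probability vector $\pi$ with $xD_i(x)\le\pi_iT$ for all $i$ and $x$. Up to constants, then, the maximal profiles of scale-oblivious algorithms are indexed by priors over the arms. The uniform prior corresponds to the depth-oracle guarantee of~\cite[Thm.~4.4]{Li26}. With known scale, each level may use a different prior.
\end{remark}

\section{Unknown scale costs the square root of a logarithm}\label{sec:scale}

For a single power envelope, known and unknown scale differ as weak $\ell^p$ differs from $\ell^p$.

\begin{corollary}[one exponent]\label{cor:lp}
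Let $T\ge k$, $\beta\in(0,1]$, $p=1/\gamma$, $1\ge w_1\ge\dots\ge w_k>0$ and $\cP=\{(i,g_\beta,w_i):i\le k\}$. In model $(\varepsilon,h)$ with $h\in\{0,\infty\}$, consider the condition
\[
\max_i\ i\,w_i^p\le1\quad(h=0),\qquad\qquad\sum_iw_i^p\le1\quad(h=\infty).
\]
If it holds, $\cP$ can be kept with factor $2^{-14}$. If $\cP$ can be weakly kept with factor $2C_\varepsilon$, it holds.
\end{corollary}
\begin{proof}
Assume the condition. We have $W\le1$. By~\eqref{eq:power}, $M_i(x)\le x^p+x/T$ for $x\le w_i$, and $M_i(x)=0$ otherwise. For $h=0$, a column with $n\ge1$ nonzero entries has sum at most $nw_n^p+1\le2$. For $h=\infty$, summing geometric series gives $K\le2\sum_iw_i^p+2\le4$. So $A\le2$ in Theorem~\ref{thm:suf}.

For the second claim, double all weights, which~\eqref{eq:triv} allows. The new profile is weakly kept with factor $C_\varepsilon$, so its Kraft sum is at most $1$. Let $x_i$ be the level in $(w_i,2w_i]$. By~\eqref{eq:power}, the new matrix has $M_j(x_i)\ge w_i^p$ for all $j\le i$. Summing column $x_i$ gives the condition for $h=0$. Summing the entries $M_i(x_i)$ gives it for $h=\infty$.
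\end{proof}

The weights $w_i=i^{-1/2}$ separate the two conditions, and no profile gives a separation of larger order.

\begin{theorem}[largest price of the scale]\label{thm:scale}
Let $h\in\{0,1,\dots,\infty\}$ and $\varepsilon\in[0,\frac12]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $k,T\ge1$, a profile that can be kept with factor $\lambda$ in model $(0,0)$ can be kept with factor $2^{-16}\lambda/\sqrt{5+\min\{h,\log_2k\}}$ in model $(\varepsilon,h)$.
\item For $T\ge k$, the profile $\{(i,g_1,i^{-1/2}):i\le k\}$ can be kept with factor $2^{-14}$ in model $(\varepsilon,0)$. If it is weakly kept with factor $\lambda$ in model $(0,h)$, then $\lambda\le32/\sqrt{H_n}$, where $n=\min\{k,4^h\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Multiply all weights by $\lambda/8$. By Theorem~\ref{thm:nec}, the new profile has $W\le1$ and all column sums at most $1$. So $K\le h+1$ in model $(\varepsilon,h)$. Also, at most $1+\frac12\log_2k$ columns have $x\ge k^{-1/2}$. Since $M_i(x)\le x^2+x/T$, and $M_i(x)=0$ for $x>\bar x_i$, the other columns total at most $\frac43+2W$. Hence $K\le5+\min\{h,\log_2k\}$. Apply Theorem~\ref{thm:suf}.

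(ii) The first claim follows from Corollary~\ref{cor:lp}. For the second, $\lambda\le1$ by~\eqref{eq:triv}; let $x_0$ be the level in $(\lambda/16,\lambda/8]$. The profile with weights $x_0i^{-1/2}$ is weakly kept with factor $8$. For $i\le n$, the largest level $x\le x_0i^{-1/2}$ lies in the window with top $x_0$, and $M_i(x)\ge x^2\ge x_0^2/(4i)$. Theorem~\ref{thm:nec} gives $x_0^2H_n\le4$.
\end{proof}

\section{With an unknown rank, neither prior is free}\label{sec:rank}

The \emph{rank} of arm $i$ is $\#\{j:\hat f_j(1)\ge\hat f_i(1)\}$. It is a function of the instance, so no side information is involved. The results of this section also hold if a ranking is supplied in advance and the rank of arm $i$ is defined to be $i$; one simply omits the sorting step from the proof.

As in~\cite{Li26}, a \emph{comparator} for $\beta$ is an optimal arm $\ast$ satisfying $\LE(\beta)$, and the other arms are unrestricted. Let $r$ be its rank, $m=f_\ast(T)$ and $\hat R=\sum_{t\le T}\hat f_\ast(t)$, so that $mT/4\le\hat R\le3mT/2$. Define the price
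\[
\psi_\varepsilon(k,T)\ =\ \inf_{\text{algorithms}}\ \ \sup_{\beta\in(0,1]}\ \ \sup_{\substack{\text{instances and}\\ \text{comparators},\ m>0}}\ \frac{\hat R\,r^{-\gamma}}{\E[\ALG]} .
\]
The algorithms do not read $r$. There are four versions of $\psi_\varepsilon$, according to which of $m$ and $\beta$ they read. Instances with one nonzero arm show that $\psi_\varepsilon\ge1$.

\begin{lemma}[all ranks and all exponents]\label{lem:cols}
Let $T\ge k\ge256$ and $L=\ln k$. Let $B\ge2$ be a power of two, $\alpha=\ln B$, and
\[
\cP_B=\{(i,g_\beta,i^{-\gamma}/B):\ i\le k,\ \beta\in(0,1]\}.
\]
The cost matrix of $\cP_B$ satisfies
\begin{align*}
\frac{L}{16\alpha B^2}\ &\le\ \max_x\sum_iM_i(x)\ \le\ 1+\frac1{B^2}\Big(1+\frac L{2\alpha}\Big),\\
\frac{L^2}{192\alpha B^2}\ &\le\ \sum_x\sum_iM_i(x)\ \le\ 2+\frac L{B^2}\Big(1+\frac L{2\alpha}\Big).
\end{align*}
\end{lemma}
\begin{proof}
The nonzero columns are $x=e^{-u}/B$ with $u\in\{0,\ln2,2\ln2,\dots\}$. The promise for arm $i$ and exponent $\beta$ has weight at least $x$ exactly when $\gamma\ln i\le u$. For $u>0$ the largest such $\beta$, which determines $D_i(x)$, has $1/\gamma=\max\{2,(\ln i)/u\}$. By~\eqref{eq:power}, $F_u(i)\le M_i(x)\le F_u(i)+x/T$, where
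\[
F_u(s)=x^{\max\{2,(\ln s)/u\}}=\begin{cases}e^{-2u}B^{-2},&0<s\le e^{2u},\\ s^{-1-\alpha/u},&s\ge e^{2u}.\end{cases}
\]
For $u=0$ the same bounds hold with $F_0(1)=B^{-2}$ and $F_0(i)=0$ for $i>1$. Over the whole matrix, the terms $x/T$ add up to at most $2k/(BT)\le1$.

Put $\Sigma(u)=\sum_{i\le k}F_u(i)$. For $u>0$ the function $F_u$ is nonincreasing, so $\Sigma(u)$ is at most $\int_0^\infty F_u$ and at most $kx^2$. That is,
\[
\Sigma(u)\le B^{-2}(1+u/\alpha)\qquad\text{and}\qquad\Sigma(u)\le B^{-2}e^{L-2u},
\]
and the first bound also holds at $u=0$. Use the first for the at most $1+L/(2\ln2)\le L$ columns with $u\le L/2$. By the second, each remaining column has $\Sigma(u)\le B^{-2}$, and together they contribute at most $\frac43B^{-2}\le1$. This proves both upper bounds.

For $u\in[L/8,L/4]$ we have $e^{4u}\le k$, so
\[
\Sigma(u)\ \ge\ \int_{e^{2u}}^{e^{4u}}s^{-1-\alpha/u}\,ds\ =\ \frac u\alpha\,(B^{-2}-B^{-4})\ \ge\ \frac L{16\alpha B^2}.
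\]
Since $L\ge8\ln2$, there are at least $\lfloor L/(8\ln2)\rfloor\ge L/12$ such columns. This proves both lower bounds.
\end{proof}

\begin{theorem}[price of priors with an unknown rank]\label{thm:rank}
Fix $\varepsilon\in[0,\frac12]$. Uniformly over $k\ge256$ and $T\ge2k$, with $L=\ln k$, the price $\psi_\varepsilon(k,T)$ is
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Theta(1)$ if $m$ and $\beta$ are both known;
\item $\Theta(\sqrt L)$ if $m$ is unknown and $\beta$ is known;
\item $\Theta(\sqrt{L/\ln L})$ if $m$ is known and $\beta$ is unknown;
\item $\Theta(\sqrt L)$ if both are unknown and $\varepsilon=0$;
\item $\Theta(L/\sqrt{\ln L})$ if both are unknown and $\varepsilon>0$.
\end{enumerate}
The constants in the upper bounds are absolute. Those in the lower bounds depend only on $\varepsilon$.
\end{theorem}
\begin{proof}
Take $h=0$ when $m$ is known and $h=\infty$ when it is not.

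\emph{Upper bounds.} Pull every arm once and renumber the arms in decreasing order of observation. The comparator lands in a position $i\le r$. The remaining horizon is $T'=T-k\ge\max\{k,T/2\}$, and the shifted curve of the comparator is at least $m(t/T)^\beta\ge\frac m2(t/T')^\beta$. Run $\RO$ on the shifted instance with a profile for horizon $T'$. We apply Theorem~\ref{thm:suf} with $\mu=m/2$, choosing units so that $\mu=1$ if $m$ is known. We have $W\le1$. So if the profile has $K=O(1)$ and gives position $i$ and exponent $\beta$ a weight of at least $i^{-\gamma}/B$, the price is $O(B)$.

For (i) use the weights $i^{-\gamma}$, and for (ii) the weights $(iH_k)^{-\gamma}\ge i^{-\gamma}/\sqrt{H_k}$, in both cases with the single known $\beta$. The proof of Corollary~\ref{cor:lp} gives $K\le4$.

For (iv) use the weights $(iH_k)^{-\gamma}$ for all $\beta$ at once. By~\eqref{eq:power}, every entry of row $i$ is at most $1/(iH_k)+1/T'$. So $K\le2$.

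For (iii) and (v) use $\cP_B$, where $B$ is the least power of two that is at least $\sqrt{L/\ln L}$, respectively $L/\sqrt{\ln L}$. Since $\ln L\le\sqrt L$, we have $B\ge L^{1/4}$, so $B\ge2$ and $\alpha\ge\frac14\ln L$. Lemma~\ref{lem:cols} gives $K\le5$.

\emph{Lower bounds.} Suppose that an algorithm achieves a finite price $\psi\ge1$, and let $B$ be the least power of two that is at least $8C_\varepsilon\psi$. If the algorithm reads $m$, fix that input to $1$; if it reads $\beta$, fix that input to $1$. In the instances relevant to weakly keeping a promise $(i,g_\beta,w)$, arm $i$ is a comparator of rank at most $i$. The algorithm therefore earns at least
\[
\frac{i^{-\gamma}mT}{4\psi}\ \ge\ 2C_\varepsilon\cdot\frac{i^{-\gamma}}B\cdot mT
\]
in expectation. This holds for $\beta=1$ if the algorithm reads $\beta$, and for every $\beta$ otherwise.

In cases (ii) and (iv), Corollary~\ref{cor:lp} with $\beta=1$ gives $B^2\ge H_k$. In cases (iii) and (v), the algorithm weakly keeps $\cP_B$ with factor $C_\varepsilon$, so $K\le1$ by Theorem~\ref{thm:nec}. Lemma~\ref{lem:cols} then gives $B^2\ln B\ge L/16$ in case (iii) and $B^2\ln B\ge L^2/192$ in case (v). Either $B>L$ or $\ln B\le\ln L$, and in both situations $B$ has at least the claimed order. Finally, $\psi\ge B/(16C_\varepsilon)$.
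\end{proof}

\section{Instance by instance, the logarithm is necessary}\label{sec:inst}

A promise refers to one arm and must hold whatever the others do. A known-scale algorithm can earn more than it promises when the other arms are easy to dismiss. We now measure the cost of preserving that advantage. In this section $\varepsilon=0$, and $m$ is the terminal value of an optimal arm.

The random round robin of~\cite{BR25} with threshold slope $\sigma$ visits the arms in uniformly random order. It leaves arm $i$ after the first pull $t$ with $f_i(t)<\sigma t$. Let $\RR_\sigma$ be its reward in $T$ steps. For $\sigma\le m/T$ it never leaves the optimal arm, by Lemma~\ref{lem:facts}(1). We generate the order by sorting independent uniform labels in $(0,1)$, smallest first.

\begin{theorem}[instance-wise lower bound]\label{thm:instL}
Let $T\ge k\ge256$ and $n=\lfloor(\log_2k-1)/7\rfloor$. For every scale-oblivious algorithm there is an instance with $m>0$ on which, for every $\sigma\in[\frac m{2T},\frac mT]$,
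\[
\E[\ALG]\ \le\ \frac{1600}n\,\E[\RR_\sigma].
\]
\end{theorem}
\begin{proof}
\emph{Construction.} Let $Q=2^n$, so that $2Q^7\le k$. For $j=1,\dots,n$ put
\[
k_j=2^jQ^6,\qquad d_j=4^j\lceil T/Q^6\rceil,\qquad q_j=\frac T{k_jd_j}\le1 .
\]
Since $d_j\le2T/Q^4$ and $k_j\le Q^7$,
\begin{equation}\label{eq:small}
d_j\le\frac T8,\qquad\frac{d_j}T=q_j\,\frac{k_jd_j^2}{T^2}\le\frac{4q_j}Q\le\frac{4q_j}n .
\end{equation}
In the instance $Z$, group $j$ consists of $k_j$ arms with curve $\min\{t/d_j,1\}$. The groups use at most $2Q^7$ arms, and the remaining arms are zero.

\emph{The scale-oblivious algorithm.} On $Z$, some group $j$ receives at most $T/n$ pulls in expectation. Some arm $i$ in it has $\E N_i\le T/(nk_j)$, and hence $\Pr(N_i>d_j)\le q_j/n$. Replace the curve of this arm by $t/d_j$. It becomes the unique optimal arm, with $m=T/d_j\ge8$. Lemma~\ref{lem:reveal} and~\eqref{eq:small} give
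\[
\E[\ALG]\ \le\ T+\frac{q_j}n\,mT\ =\ \Big(\frac{d_j}T+\frac{q_j}n\Big)mT\ \le\ \frac{5q_j}n\,mT .
\]

\emph{The round robin.} Here $\frac1{2d_j}\le\sigma\le\frac1{d_j}$. The zero arms and the arms of later groups have first reward at most $1/(4d_j)$, so they are left after one pull. There are at most $2k_j$ other arms besides $i$, and each is left within $2d_j+1$ pulls. So the arms other than $i$ can absorb at most $k+4k_jd_j\le5T/q_j$ pulls in total.

Conditional on arm $i$ having label at most $q_j/20$, the arms before it absorb at most $T/4$ pulls in expectation. They therefore absorb at most $T/2$ with conditional probability at least $\frac12$. In that event arm $i$ is pulled at least $T/2$ times and pays at least $mT/8$. Thus $\E[\RR_\sigma]\ge q_jmT/320$.
\end{proof}

The matching algorithm makes a dyadic guess, as in~\cite{BR25}. It guesses a sampling rate instead of a scale.

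\begin{algorithm}[h]
\caption{Sampled average-slope probing. Reads only $k$ and $T$.}\label{alg:slope}
\begin{algorithmic}[1]
\State Draw $j$ uniformly from $\{0,\dots,\lceil\log_2k\rceil\}$. Include each arm independently with probability $p=2^{-j}/8$. If no arm is included, play arbitrarily.
\State For $\lceil T/2\rceil$ steps, pull an included arm maximizing $f_i(n_i)/n_i$, where $n_i$ is its current number of pulls and the quotient is $\infty$ for $n_i=0$.
\State Give the remaining pulls to an arm that produced the largest observation.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[instance-wise upper bound]\label{thm:instU}
For all $k,T\ge1$, every instance and every $\sigma\in(0,m/T]$, Algorithm~\ref{alg:slope} satisfies
\[
\E[\ALG]\ \ge\ \frac{\E[\RR_\sigma]}{4608\,(1+\lceil\log_2k\rceil)} .
\]
\end{theorem}
\begin{proof}
Let $a_i$ be the first $t$ with $f_i(t)<\sigma t$, or $T$ if there is none. Then $S=\sum_ia_i$ lies in $[T,kT]$. For $v>0$ let $G_v=\{i:f_i(a_i)\ge v\}$.

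\emph{The round robin.} Let $Y$ be the sum of $a_{i'}$ over the arms $i'$ that precede a given arm $i$. Condition on the label $u$ of $i$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
\[
\E[e^{-Y/T}\mid u]=\prod_{i'\ne i}\big(1-u(1-e^{-a_{i'}/T})\big)\ \le\ e^{1/2}e^{-uS/(2T)} .
\]
Arm $i$ is reached only if $Y<T$. By Markov's inequality and integration over $u$, this has probability at most $2e^{3/2}T/S\le9T/S$. A pull can pay $v$ or more only if some arm of $G_v$ is reached. Hence
\begin{equation}\label{eq:rr}
\E[\RR_\sigma]\ \le\ T\int_0^\infty\min\{1,\,9|G_v|T/S\}\,dv .
\end{equation}

\emph{The algorithm.} Condition on $j=\lceil\log_2(S/T)\rceil$, so that $\frac T{16S}\le p\le\frac T{8S}$. Let $V$ be the largest probe value, or $0$ if no arm is included. Fix $v>0$. With probability at least $\frac12\min\{1,p|G_v|\}$ some arm of $G_v$ is included. Condition further on the least such arm $i$. Every other arm is then included with probability at most $p$. So with probability at least $\frac12$, the numbers $a_{i'}$ of the other included arms sum to at most $T/4$.

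By Lemma~\ref{lem:facts}(1), an arm $i'$ with $n_{i'}<T$ has quotient at least $\sigma$ exactly when $n_{i'}<a_{i'}$. As long as $n_i<a_i$, therefore, no other arm $i'$ is pulled more than $a_{i'}$ times. On the event above, arm $i$ gets at least $\min\{a_i,T/4\}\ge a_i/4$ probes, and $V\ge f_i(a_i)/4\ge v/4$. Thus
\[
\Pr(4V\ge v\mid j)\ \ge\ \tfrac14\min\{1,p|G_v|\}\ \ge\ \tfrac1{576}\min\{1,\,9|G_v|T/S\}.
\]
The best probe and the committed pulls pay at least $VT/2$. Integrating over $v$ and using~\eqref{eq:rr} gives $\E[\ALG\mid j]\ge\E[\RR_\sigma]/4608$. This value of $j$ has probability $1/(1+\lceil\log_2k\rceil)$.
\end{proof}

\section{Positioning and open problems}\label{sec:disc}

\paragraph{Three prices of the scale.} Without noise, the cost of not knowing $m$ depends on what is to be preserved. It is $\Theta(1)$ for profiles that treat the arms alike, which include the minimax guarantees of~\cite{Li26}. It is $\Theta(\sqrt{\log k})$ for the worst profile. It is $\Theta(\log k)$ for the reward of the round robin on each instance. The second and third statements are consistent with~\cite{Li26}; they show where its conclusions stop.

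\paragraph{Positioning.} The closest work is~\cite{Li26}. Its adaptation lower bound needs positive noise and needs both $m$ and $\beta$ to be unknown, because one decoy has to conceal many depths at once. In our noiseless constructions each decoy conceals a single depth, and the depths vary from arm to arm. We know of no earlier unbounded price of adaptation to $m$ or $\beta$ in the noiseless model.

Guarantees that vary with the comparator have been studied for additive regret, by Koolen~\cite{Koo13} for experts and by Lattimore~\cite{Lat15}, who characterizes the achievable vectors for stochastic bandits up to constants. Section~\ref{sec:kraft} answers the corresponding question for competitive ratios of improving bandits. Rank-dependent guarantees for stochastic best-arm identification appear in~\cite{Adv}. Zhu and Nowak~\cite{ZN20} show that one cannot adapt at the minimax regret rate to an unknown number of best arms, but can do so up to polylogarithmic factors when the optimal mean is known. That resembles the contrast between parts (i) and (ii) of Theorem~\ref{thm:rank}. Logarithmic losses from spreading a budget over many scales are familiar from restart strategies~\cite{LSZ93} and from fixed-budget best-arm identification~\cite{CL16}, and the pigeonhole step in Theorem~\ref{thm:instL} is of that type. The name of our inequality refers to its analogue for prefix codes~\cite{Kra49}.

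\paragraph{Open problems.}
\begin{enumerate}[leftmargin=*]
\item Our promises concern one arm at a time. Is there a comparable characterization when the hypothesis of a promise is that every arm in a given set is good?
\item The key of $\RO$ is a supremum over scenarios, and we make no claim about the time needed to compute it for a general profile. Which profiles admit a key as simple as the random marginal of~\cite{Li26}?
\item We have not optimized constants. The leading constant in front of $\sqrt{\ln k}$ in Theorem~\ref{thm:rank}(ii) is unknown.
\end{enumerate}

\end{document}
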